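# A Short Proof of the Khan–Tammer Second-Order Optimality Condition via a Distance Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Tammer gave a second-order necessary condition of Dubovitskii–Milyutin type for local weak minimizers of a set-valued map whose epigraph is asymptotically derivable and whose profile map has the Aubin property. We derive it from a single inequality between three distance functions, evaluated at an explicit point. No approximating points have to be constructed. We assume that feasible points near the minimizer lie in the domain of the objective map. This is automatic under the usual form of the Aubin property and is used tacitly in the original proof, and we show that the statement fails without it. The same inequality gives the companion result for the constraint map at interior points of its domain.

**Keywords.** Set-valued optimization, second-order asymptotic derivatives, Aubin property, distance function, exact penalization, optimality conditions.

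**Mathematics Subject Classification:** 90C29, 90C46, 49J53.

## 1 Introduction

Consider a set-valued map $F:X\rightrightarrows Y$ between real normed spaces, where $Y$ is ordered by a convex cone $C$ with nonempty interior. This note concerns necessary conditions for weak minimality in the problem

$$(P)\qquad \text{minimize } F(x)\quad\text{subject to}\quad x\in Q\subset X .$$

Conditions for $(P)$ in terms of graphical derivatives go back to Corley [3]. Isac and Khan [7] carried over to this setting the scheme of Dubovitskii and Milyutin [4], in which optimality forces several approximating cones to have no common point. Second-order conditions were obtained with contingent epiderivatives in [8]. The asymptotic second-order cones of Penot [11] were applied to set-valued problems in [9] and later in [13].

Khan and Tammer [10] joined these two lines of work. Their main result, [10, Theorem 4.1], says that at a local weak minimizer three second-order cones, attached to the objective and to the two constraints, have an empty intersection. Their proof, the only one known to us, constructs feasible points that improve on the minimizer. It extracts one approximating sequence from the constraint set and another from the epigraph, and matches their step sizes. It then corrects the second sequence by the Aubin property and selects values of $F$ below the corrected points. The construction is repeated for the constraint map in [10, Theorem 4.3].

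We replace this construction by the estimate

$$d(b,A)\le L\,d(a,S)+d\big((a,b),E\big)\qquad\text{for all }(a,b)\in X\times Y .$$

Here $S$ is the feasible set near the minimizer, $E$ is the epigraph near the minimizer, and $A$ is the set of vectors that do not strictly improve on the minimal value. The estimate follows from the triangle inequality and involves no derivative. After rescaling, its three terms are precisely the quotients that define the cones in the theorem, so the theorem follows by taking a lower limit.

The ingredients are classical. The estimate is a set-valued form of Clarke's exact penalty principle [2, Proposition 2.4.3], of which vector and set-valued versions appear in [5, 14]. It is also close to Rockafellar's description of the Aubin property by distance functions [12]. Tangent sets are described by distance quotients in [1, Chapter 4]. The way in which the Aubin property and derivability cooperate is isolated, at first order, by Durea and Strugariu [6, Proposition 3.6]. Our contribution is the observation that the estimate alone proves the theorem.

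Section 2 recalls the cones and derivatives, and Section 3 states the problem. Section 4 contains the proofs and an example. Section 5 records two variants of the argument.

## 2 Preliminaries

We write $d(z,S)$ for the distance from $z$ to $S$, with $d(z,\emptyset)=+\infty$, and $B_Y$ for the closed unit ball of $Y$. A sequence $(r_n,t_n)$ of pairs of positive numbers is *admissible* if $r_n\to0$, $t_n\to0$ and $r_n/t_n\to0$. The symbols $\lim_{r,t}$ and $\liminf_{r,t}$ refer to this mode of convergence.

**Definition 2.1.** Let $S$ be a subset of a normed space $Z$, let $\bar z,w,z\in Z$, and consider the relation

$$\bar z+r_nw+r_nt_nz_n\in S. \tag{1}$$

1. $z\in\widetilde T^2(S,\bar z,w)$ if (1) holds for some admissible sequence and some $z_n\to z$.
2. $z\in\widetilde K^2(S,\bar z,w)$ if for every admissible sequence there are $z_n\to z$ satisfying (1).
3. $z\in\widetilde{IT}^2(S,\bar z,w)$ if, for every admissible sequence and all $z_n\to z$, (1) holds for large $n$.
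4. $z\in IT(S,\bar z)$ if, for all $t_n\downarrow0$ and $z_n\to z$, we have $\bar z+t_nz_n\in S$ for large $n$.

The set $S$ is *asymptotically derivable* at $(\bar z,w)$ if $\widetilde T^2(S,\bar z,w)=\widetilde K^2(S,\bar z,w)$.

The distance from $z$ to $(S-\bar z-rw)/(rt)$ equals $d(\bar z+rw+rtz,S)/(rt)$. Definition 2.1 can therefore be restated as follows:

$$
\begin{aligned}
z\in\widetilde T^2(S,\bar z,w)&\iff \liminf_{r,t}\ \frac{d(\bar z+rw+rtz,\,S)}{rt}=0,\\
z\in\widetilde K^2(S,\bar z,w)&\iff \lim_{r,t}\ \frac{d(\bar z+rw+rtz,\,S)}{rt}=0,\\
z\in\widetilde{IT}^2(S,\bar z,w)&\iff \liminf_{r,t}\ \frac{d(\bar z+rw+rtz,\,Z\setminus S)}{rt}>0,\\
z\in IT(S,\bar z)&\iff \liminf_{t\downarrow0}\ \frac{d(\bar z+tz,\,Z\setminus S)}{t}>0 .
\end{aligned}\tag{2}
$$

The points in (1) tend to $\bar z$, so the cones do not change when $S$ is intersected with a neighborhood of $\bar z$. Items 1 and 3 also give at once

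$$\widetilde{IT}^2(S_1,\bar z,w)\cap\widetilde T^2(S_2,\bar z,w)\subset\widetilde T^2(S_1\cap S_2,\bar z,w). \tag{3}$$

For $H:X\rightrightarrows Y$, $S\subset X$ and $A\subset Y$, put

$$H(S)=\bigcup_{x\in S}H(x),\qquad H[A]^-=\{x\in X\mid H(x)\cap A\ne\emptyset\}.$$

The *profile map* of $F$ is $F_+=F+C$, and its graph is $\operatorname{epi}(F)$.

**Definition 2.2.** Let $(\bar x,\bar y)\in\operatorname{gph}(H)$ and $(\bar u,\bar v)\in X\times Y$.

(i) The *second-order asymptotic derivative* $D^2H(\bar x,\bar y,\bar u,\bar v)$ is the map whose graph is $\widetilde T^2(\operatorname{gph}(H),(\bar x,\bar y),(\bar u,\bar v))$.

(ii) $H$ has the *Aubin property* around $(\bar x,\bar y)$ if there are $L>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$H(x_1)\cap V\subset H(x_2)+L\|x_1-x_2\|B_Y\qquad\text{for all }x_1,x_2\in U\cap\operatorname{dom}(H). \tag{4}$$

This is the form used in [10]. The usual form requires (4) for all $x_1,x_2\in U$. Taking $x_1=\bar x$ shows that it then forces $U\subset\operatorname{dom}(H)$.

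## 3 Optimality Notions

Let $X,Y,Z$ be real normed spaces, and let $C\subset Y$ and $D\subset Z$ be proper, pointed, closed, convex cones with nonempty interiors. Given $Q_0\subset X$, $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, we study

$$(P_1)\qquad\text{minimize }F(x)\quad\text{subject to}\quad x\in Q_1:=Q_0\cap G[-D]^- .$$

The profile map of $G$ is $G_+=G+D$.

**Definition 3.1.** A pair $(\bar x,\bar y)\in\operatorname{gph}(F)$ with $\bar x\in Q_1$ is a *local weak minimizer* of $(P_1)$ if, for some neighborhood $U$ of $\bar x$,

$$F(Q_1\cap U)\cap(\bar y-\operatorname{int}(C))=\emptyset .$$

We need the objective to be defined at the nearby feasible points:

$$Q_1\cap U\subset\operatorname{dom}(F)\quad\text{for some neighborhood $U$ of }\bar x. \tag{5}$$

Condition (5) holds automatically if $F_+$ has the Aubin property in its usual form. It can always be arranged by replacing $Q_0$ with $Q_0\cap\operatorname{dom}(F)$, which does not alter the minimizers. It is not stated in [10, Theorem 4.1], but the proof there uses it when (4) is applied with $x_2$ a feasible point. Example 4.1 below shows that it cannot be omitted.

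## 4 Optimality Conditions by a Distance Inequality

**Lemma 4.1.** *Let $H$ satisfy (4), put $E=\operatorname{gph}(H)\cap(U\times V)$, and give $X\times Y$ the norm $L\|a\|+\|b\|$. If $S\subset U\cap\operatorname{dom}(H)$ and $H(S)\subset A$, then*

$$d(b,A)\le L\,d(a,S)+d\big((a,b),E\big)\qquad\text{for all }(a,b)\in X\times Y. \tag{6}$$

*Proof.* For $q\in S$ and $(a',b')\in E$, (4) gives $d(b',A)\le d(b',H(q))\le L\|a'-q\|$. Hence

$$d(b,A)\le\|b-b'\|+L\|a'-q\|\le L\|a-q\|+\big(L\|a-a'\|+\|b-b'\|\big).$$

Take the infimum over $q$ and $(a',b')$. $\square$

We can now prove the theorem of Khan and Tammer.

**Theorem 4.1.** *Let $(\bar x,\bar y)$ be a local weak minimizer of $(P_1)$ satisfying (5), and let $(\bar u,\bar v)\in X\times Y$. Suppose that $\operatorname{epi}(F)$ is asymptotically derivable at $((\bar x,\bar y),(\bar u,\bar v))$ and that $F_+$ has the Aubin property around $(\bar x,\bar y)$. Then*

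$$D^2F_+(\bar x,\bar y,\bar u,\bar v)[IT(-C,\bar v)]^-\ \cap\ \widetilde{IT}^2(G[-D]^-,\bar x,\bar u)\ \cap\ \widetilde T^2(Q_0,\bar x,\bar u)=\emptyset. \tag{7}$$

*Proof.* Take $U$ small enough for Definition 3.1, for (5), and for (4) with $H=F_+$. Put

$$S=Q_1\cap U,\qquad A=Y\setminus(\bar y-\operatorname{int}(C))=\bar y+\operatorname{cl}(Y\setminus(-C)).$$

Since $C+\operatorname{int}(C)\subset\operatorname{int}(C)$, minimality gives $F_+(S)\subset A$. Apply (6) at $(a,b)=(\bar x,\bar y)+r(\bar u,\bar v)+rt(x,y)$ and divide by $rt$. As $Y\setminus(-C)$ is invariant under positive scaling, we get

$$\frac{d(\bar v+ty,\,Y\setminus(-C))}{t}\ \le\ L\,\frac{d(\bar x+r\bar u+rtx,\,S)}{rt}+\frac{d\big((\bar x,\bar y)+r(\bar u,\bar v)+rt(x,y),\,E\big)}{rt} \tag{8}$$

for all $x\in X$, $y\in Y$ and $r,t>0$.

Let $x$ belong to the last two sets in (7), and let $y\in D^2F_+(\bar x,\bar y,\bar u,\bar v)(x)$. By (3), $x\in\widetilde T^2(S,\bar x,\bar u)$, so the first term on the right of (8) has lower limit $0$. By derivability, $(x,y)\in\widetilde K^2(E,(\bar x,\bar y),(\bar u,\bar v))$, so the second term tends to $0$. The left side therefore has lower limit $0$, and $y\notin IT(-C,\bar v)$ by (2). Thus $x$ is not in the first set in (7). $\square$

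**Remark 4.1.** The statement in [10] prints $IT(-C,\bar u)$. Since $\bar u\in X$, this is a misprint for $IT(-C,\bar v)$, the cone used in the last step of the proof there. That statement also restricts $(\bar u,\bar v)$ by conditions on the first-order derivatives of $F$ and $G$, which we do not need. The choice $G\equiv\{0\}$ gives the condition for minimizing $F$ over $Q_0$ alone.

Applied to the infeasible points instead of the feasible ones, the lemma brings in the derivative of the constraint map.

**Theorem 4.2.** *Let $(\bar x,\bar z)\in\operatorname{gph}(G)$ with $\bar x\in\operatorname{int}(\operatorname{dom}(G))$, and let $(\bar u,\bar w)\in X\times Z$. Suppose that $\operatorname{epi}(G)$ is asymptotically derivable at $((\bar x,\bar z),(\bar u,\bar w))$ and that $G_+$ has the Aubin property around $(\bar x,\bar z)$. Then*

$$D^2G_+(\bar x,\bar z,\bar u,\bar w)[\widetilde{IT}^2(-D,\bar z,\bar w)]^-\subset\widetilde{IT}^2(G[-D]^-,\bar x,\bar u). \tag{9}$$

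*Proof.* Take $U\subset\operatorname{dom}(G)$ in (4) with $H=G_+$, and put $S=U\setminus G[-D]^-$ and $A=Z\setminus(-D)$. Since $D+D\subset D$, we have $G_+(S)\subset A$. Let

$$z\in D^2G_+(\bar x,\bar z,\bar u,\bar w)(x)\cap\widetilde{IT}^2(-D,\bar z,\bar w).$$

Apply (6) at $(\bar x,\bar z)+r(\bar u,\bar w)+rt(x,z)$ and divide by $rt$. The left side has a positive lower limit by (2), and the last term tends to $0$ by derivability. Hence $x\notin\widetilde T^2(S,\bar x,\bar u)=\widetilde T^2(X\setminus G[-D]^-,\bar x,\bar u)$. By (2), this means $x\in\widetilde{IT}^2(G[-D]^-,\bar x,\bar u)$. $\square$

Because $\operatorname{gph}(G)\subset\operatorname{epi}(G)$, inclusion (9) also holds with $D^2G$ in place of $D^2G_+$. Under the hypotheses of both theorems, its left side may replace the middle set in (7). This recovers Theorems 4.3 and 4.4 of [10], with the directions written in the appropriate spaces and the domain conditions made explicit.

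**Example 4.1.** Let $X=\mathbb R^2$, $Y=Z=\mathbb R$, $C=D=[0,\infty)$, $G\equiv\{0\}$ and $Q_0=\{(s,s^2)\mid s\in\mathbb R\}$. Let $F(s,0)=\{s\}$, and let $F$ be empty off the horizontal axis. Take all reference points and directions to be zero, so that the first-order conditions of [10] hold trivially.

Since $F(Q_1)=\{0\}$, the origin is a weak minimizer. The epigraph is a closed cone, hence asymptotically derivable at the origin in the zero direction, and $F_+$ satisfies (4) with $L=1$. Yet $x=(-1,0)$ lies in all three sets in (7), because

$$-1\in D^2F_+(0,0,0,0)(x)\cap IT(-C,0),\qquad G[-D]^-=X,\qquad s(-1,s)\in Q_0\ \text{ for all }s>0.$$

So (5) cannot be omitted.

If instead $F=\{1\}$ off the axis, then (5) holds, the origin is still a weak minimizer, and the epigraph is unchanged near the origin. So the Aubin property cannot be omitted either. In particular, it must be added to the hypotheses printed in [10, Theorem 4.2].

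## 5 Concluding Remarks

Inequality (8) holds for all $r,t>0$, before any limit is taken. This gives two variants of Theorem 4.1 with the same proof.

First, the derivability of $\operatorname{epi}(F)$ may be replaced by asymptotic derivability of $Q_0$ at $(\bar x,\bar u)$. Inclusion (3) also holds with $\widetilde K^2$ in place of $\widetilde T^2$, so the two terms on the right of (8) exchange roles: the first tends to $0$ and the second has lower limit $0$.

Second, the requirement $r/t\to0$ plays no part. Putting $t=r/2$ throughout, including in the definition of derivability, gives the version for second-order contingent sets and derivatives mentioned in [10].

The multiplier rule of [10, Section 5] rests on further convexity and separation arguments and is not treated here.
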